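\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prope}{Property}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Stochastic Boundedness for Computed-Torque Control
with Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computed-torque controller can be supplemented by a Gaussian Process that
predicts the error of the robot model. Beckers, Umlauft and Hirche state that
the resulting tracking error is stochastically sample path bounded. They assume
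rotational joints, a bounded reference, and a model error that grows at most
affinely with the velocity, at a rate below the derivative gain. We give a short,
self-contained proof of this theorem under the same assumptions. The usual
analysis adds a small, indefinite cross term to the energy. We use instead that
the sum of the momentum error and the spring torque obeys a stable linear
equation, whose input is controlled by the energy dissipation. Adding two scalar
inequalities then gives the result, with no small parameter and no definiteness
test. The argument also bounds the expected time to reach the error ball, and it
avoids a step of the original proof that fails at large velocities.
\end{abstract}

\section{Introduction}

Model-based controllers let a manipulator follow a trajectory with moderate
feedback gains, provided that the model is good. Gaussian Process (GP)
regression \citep{rw} can learn what a parametric model misses. If the
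uncertainty of the prediction enters the control torque as white noise, the
closed loop is a stochastic differential equation. The main theorem of
\citet[Theorem~3]{buh} says that, for rotational joints and under conditions
C1--C3 below, its solutions are stochastically sample path bounded.

The natural Lyapunov function for such a loop is the energy of the error system
\citep{ta,pp}. Its drift is negative for large velocity errors, but says nothing
about the position error~$e$. The standard remedy is to add a cross term
$\varepsilon e^\top H\dot e$, where $H$ is the inertia matrix and $\varepsilon$
is small \citep{wb}. This is the approach of \citet{buh}. The Coriolis forces
then contribute a term of order $\varepsilon\|e\|\|\dot e\|^2$, which the
quadratic terms cannot dominate globally. Later analyses of deterministic GP
controllers \citep{bukh,bkh} deal with it by letting $\varepsilon$ depend on a
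level of the Lyapunov function. Noise, however, can drive the state across any
given level.

Global results for deterministic loops are obtained by normalizing or saturating
the factor $e$ in the cross term \citep{tomei,wrk,sk}; for a recent instance, see
\citet[Proposition~5]{cp}. This is the closest earlier technique known to us. It
requires one to differentiate the normalization, to show that the modified energy
is still positive, and to choose a weight for which the mixed terms in its
derivative are dominated as well.

Our contribution is a proof of the theorem of \citet{buh} that needs none of
these steps. It rests on the variable
\[
z=H\dot e+K_pe ,
\]
where $K_p$ is the proportional gain. The drift of $z$ is $-z$ plus a term of
order $1+\|\dot e\|^2$, and $\|\dot e\|^2$ is what the energy dissipates. A
multiple of the energy plus the smoothed length of $z$ is therefore a global
Lyapunov function.

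The ingredients have precedents. \citet{sl} combine position and velocity errors
into one variable, and \citet{dm} obtain first-order filter equations from the
generalized momentum. \citet{pp} and \citet{angeli} complement the energy of a
robot by an auxiliary function. Adding rescaled dissipation inequalities is the
usual treatment of a cascade \citep{st}. What we add is the choice of $z$,
measured by its length and not by its square, which lets the loop be treated as
such a cascade.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:main} contains the
theorem, its proof and two corollaries. Section~\ref{sec:ex} compares the
argument with the cross-term method.

\section{Background}\label{sec:back}

\subsection{Gaussian Process Regression}

Each\footnote{\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm or the matrix
norm it induces, $\sigma_{\min}$ is the smallest singular value, $I$ is an
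identity matrix, and $s\wedge t=\min\{s,t\}$. Positive definite matrices are
understood to be symmetric, as in the proof of \citet{buh}. Matrix inequalities
refer to quadratic forms.}
of the $n$ torque components is modeled by a GP with zero prior mean and squared
exponential kernel
$k_i(y,y')=\sigma_{f,i}^2\exp(-\|y-y'\|^2/(2\lambda_i^2))$.
Take training inputs $y_1,\dots,y_m$, outputs $Y_i\in\R^m$ and a noise variance
$\sigma_{n,i}^2$ such that $A_i=[k_i(y_j,y_l)]_{j,l}+\sigma_{n,i}^2I$ is
invertible. With $\mathbf k_i(y)=[k_i(y,y_j)]_j$, the posterior mean and variance
are
\[
\mu_i(y)=\mathbf k_i(y)^\top A_i^{-1}Y_i,\qquad
\var_i(y)=\sigma_{f,i}^2-\mathbf k_i(y)^\top A_i^{-1}\mathbf k_i(y).
\]
Put $\mu=[\mu_1,\dots,\mu_n]^\top$ and
$\Sigma=\diag(\var_1,\dots,\var_n)^{1/2}$. Each $\mu_i$ is a finite linear
combination of bounded functions. Each variance is at most $\sigma_{f,i}^2$,
because $A_i$ is positive definite. Hence, as noted by \citet{bh}, there are
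constants with
\begin{equation}\label{eq:gp}
\|\mu(y)\|\le c_\mu,\qquad \tfrac12\tr\big(\Sigma(y)^2\big)\le c_\Sigma
\qquad\text{for all }y .
\end{equation}

\subsection{Manipulator Model}

A rigid manipulator with $n$ rotational joints, joint angles $q\in\R^n$ and input
torque $u$ obeys
\begin{equation}\label{eq:robot}
H(q)\ddot q+C(q,\dot q)\dot q+g(q)=u .
\end{equation}
We use the following standard facts, which \citet{buh} use as well.

\begin{prope}[Structure]\label{p:struct}
$H$ is positive definite and $\dot H-2C$ is skew-symmetric, that is,
$\dot H=C+C^\top$.
\end{prope}

\begin{prope}[Bounds]\label{p:bound}
There are $h_1,h_2,c_C>0$ such that $h_1I\le H(q)\le h_2I$ and
$\|C(q,\dot q)\|\le c_C\|\dot q\|$ for all $q,\dot q$.
\end{prope}

The bounds on $H$ are automatic for rotational joints, since $H$ is then smooth,
positive definite and periodic in every angle.

\subsection{Stochastic Boundedness}

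Consider the It\^o equation
\begin{equation}\label{eq:sde}
dx=f(t,x)\,dt+G(t,x)\,dw,\qquad x(0)=x_0,
\end{equation}
with measurable, locally bounded coefficients and a standard Brownian motion $w$.
A solution, weak or strong, is at first defined up to its explosion time. Our
statements hold for every solution, so uniqueness plays no role. For
$V\in C^{1,2}$, the drift of $V(t,x(t))$ is
$LV=\partial_tV+f^\top\nabla V+\frac12\tr(G^\top\nabla^2V\,G)$. Given a ball
$B=\{\|x\|\le r\}$, let $\tau_1$ be the first time at which $x(t)\in B$.

\begin{defn}[{\citealp[Definition~1]{buh}}]\label{def}
System \eqref{eq:sde} is \emph{stochastically sample path bounded} if there is a
ball $B$ with the following property. For all $x_0\notin B$ and $\eta>0$, some
$\delta>0$ satisfies
\[
P\Big(\sup_{0\le t\le\tau_1}\|x(t)\|\le\delta\Big)>1-\eta .
\]
\end{defn}

The next criterion is classical \citep[Chapter~3]{kh}. We include its proof so
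that nothing beyond It\^o's formula has to be quoted.

\begin{lem}\label{lem}
Let $V\in C^{1,2}$ and $\nu,c>0$. Suppose that $V\ge\nu\|x\|^2$ and $LV\le c$
everywhere, and that $LV\le-1$ for $x\notin B$. Then solutions of \eqref{eq:sde}
almost surely do not explode, and for all $x_0\notin B$ and $\delta>0$,
\begin{equation}\label{eq:concl}
P\Big(\sup_{0\le t\le\tau_1}\|x(t)\|>\delta\Big)\le\frac{V(0,x_0)}{\nu\delta^2},
\qquad \E\tau_1\le V(0,x_0).
\end{equation}
In particular, \eqref{eq:sde} is stochastically sample path bounded.
\end{lem}

\begin{proof}
The first bound is trivial for $\delta\le\|x_0\|$. Let $\delta>\|x_0\|$, and let
$\theta$ be the first time at which $\|x\|=\delta$. For a bounded stopping time
$T\le\theta$, the stochastic integral in It\^o's formula has a bounded integrand,
so
\[
\E V(T,x(T))=V(0,x_0)+\E\int_0^TLV\,ds .
\]
The choice $T=t\wedge\theta$ gives $\nu\delta^2P(\theta\le t)\le V(0,x_0)+ct$.
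Thus $\theta\uparrow\infty$ almost surely as $\delta\to\infty$, which excludes
explosion. The choice $T=t\wedge\theta\wedge\tau_1$ gives
\[
\nu\delta^2P(\theta\le t\wedge\tau_1)+\E(t\wedge\theta\wedge\tau_1)\le V(0,x_0).
\]
Let $t\to\infty$ for the first bound, and then $\delta\to\infty$ for the second.
\end{proof}

\section{Boundedness of Computed-Torque Control with Gaussian Processes}
\label{sec:main}

Let $\hat H,\hat C,\hat g$ be an estimated model, and put $\tilde H=\hat H-H$,
$\tilde C=\hat C-C$ and $\tilde g=\hat g-g$. For a desired trajectory $q_d$, we
write
\[
e=q-q_d,\qquad v=\dot e,\qquad x=(e,v),\qquad q_c=(\ddot q_d,\dot q_d,q).
\]

\subsection{Conditions}

The hypotheses are those of \citet{buh}.
\begin{itemize}
\item[C1] The signals $q_d,\dot q_d,\ddot q_d$ are bounded. In particular,
$\|\dot q_d\|\le c_{\dot q}$.
\item[C2] The gains $K_p,K_d$ are positive definite, and
$\sigma_{\min}(K_d)>\beta$.
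\item[C3] The model error
$\Delta=\tilde H(q)\ddot q_d+\tilde C(q,\dot q)\dot q_d+\tilde g(q)$ is continuous
in its arguments. It satisfies $\|\Delta\|\le\alpha+\beta\|\dot q\|$ for all
$t,q,\dot q$, with constants $\alpha,\beta\ge0$.
\end{itemize}

\subsection{Control Law}

The controller under study is
\begin{equation}\label{eq:law}
u=\hat H(q)\ddot q_d+\hat C(q,\dot q)\dot q_d+\hat g(q)+f_{GP}(q_c)-K_dv-K_pe .
\end{equation}
As in \citet{buh}, the GP term stands for
$f_{GP}(q_c)\,dt=\mu(q_c)\,dt+\Sigma(q_c)\,dw$. Inserting \eqref{eq:law} into
\eqref{eq:robot} and writing $b=\Delta+\mu(q_c)$ gives the closed loop
\begin{equation}\label{eq:loop}
de=v\,dt,\qquad H\,dv=(b-Cv-K_dv-K_pe)\,dt+\Sigma\,dw .
\end{equation}

\begin{thm}\label{thm}
Let the manipulator \eqref{eq:robot} have only rotational joints, and let
Properties~\ref{p:struct} and~\ref{p:bound} and conditions C1--C3 hold. Then, for
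every finite training set, the tracking error $x=(e,\dot e)$ of the closed loop
\eqref{eq:loop} is stochastically sample path bounded. Moreover, solutions almost
surely exist for all $t\ge0$. From every initial state they reach the ball $B$,
which does not depend on that state, in finite expected time.
\end{thm}

\begin{proof}
By C1, C3 and \eqref{eq:gp},
\begin{equation}\label{eq:b}
\|b\|\le a+\beta\|v\|,\qquad a=\alpha+\beta c_{\dot q}+c_\mu .
\end{equation}
The constants $c_1,\dots,c_4>0$ below do not depend on $t$ or $x$. The paths of
$e$ and $H(q)$ are differentiable, so It\^o corrections arise from $v$ only.

\emph{The energy.} Let $V_1=\frac12v^\top Hv+\frac12e^\top K_pe$ and
$2\kappa=\sigma_{\min}(K_d)-\beta>0$. In the drift of $V_1$ the terms with $K_p$
cancel. So do those with $C$ and $\dot H$, by Property~\ref{p:struct}. Hence
\begin{equation}\label{eq:V1}
\begin{split}
LV_1&=-v^\top K_dv+v^\top b+\tfrac12\tr(\Sigma H^{-1}\Sigma)\\
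&\le-2\kappa\|v\|^2+a\|v\|+c_\Sigma/h_1\;\le\;-\kappa\|v\|^2+c_1 .
\end{split}
\end{equation}

\emph{The momentum.} Let $z=Hv+K_pe$, so that $dz=H\,dv+(C+C^\top+K_p)v\,dt$.
Insert \eqref{eq:loop} and replace $-K_pe$ by $Hv-z$. This gives
\begin{equation}\label{eq:z}
dz=(-z+\rho)\,dt+\Sigma\,dw,\qquad \rho=(H+C^\top+K_p-K_d)v+b .
\end{equation}
Since $\|H\|\le h_2$ and $\|C\|\le c_C(c_{\dot q}+\|v\|)$, \eqref{eq:b} yields
$\|\rho\|\le c_2(1+\|v\|^2)$. Let $V_2=\sqrt{1+\|z\|^2}$. As a function of $z$,
it has gradient $z/V_2$, of norm at most one, and Hessian
$I/V_2-zz^\top/V_2^3\le I$. Also $\|z\|^2/V_2=V_2-1/V_2\ge\|z\|-1$. Hence
\begin{equation}\label{eq:V2}
LV_2\le-\|z\|^2/V_2+\|\rho\|+c_\Sigma\le-\|z\|+c_2\|v\|^2+c_3 .
\end{equation}

\emph{The sum.} Let $V=\gamma V_1+V_2$ with $\gamma=(c_2+1)/\kappa$. Then
$V\ge\gamma V_1\ge\nu\|x\|^2$ for
$\nu=\frac\gamma2\min\{h_1,\sigma_{\min}(K_p)\}$. By \eqref{eq:V1} and
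\eqref{eq:V2},
\begin{equation}\label{eq:V}
LV\le c_4-\|v\|^2-\|z\| .
\end{equation}
Thus $LV\le-1$ unless $\|v\|^2+\|z\|\le c_4+1$. In that case $v$, $z$ and
$e=K_p^{-1}(z-Hv)$ are bounded by constants, so $x$ lies in a fixed ball $B$.
Lemma~\ref{lem} completes the proof.
\end{proof}

\begin{rem}
Definition~\ref{def} also holds with the position error $e$ in place of $x$.
Indeed, $\|e\|\le\|x\|$, so $e$ reaches the ball of radius $r$ no later than $x$
does.
\end{rem}

\begin{rem}
The regression enters only through \eqref{eq:gp}. The proof therefore covers any
bounded continuous kernel and any bounded continuous prior mean. It uses no bound
on $\partial H/\partial q$, nor the identity $C(q,v)v'=C(q,v')v$.
\end{rem}

The choice $\Sigma=0$ is compatible with \eqref{eq:gp}. The same function $V$
therefore handles the controller that applies only the posterior mean.

\begin{cor}\label{cor:mean}
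Under the hypotheses of Theorem~\ref{thm}, replace $f_{GP}$ by $\mu$ in
\eqref{eq:law}. Then $x$ is bounded on $[0,\infty)$. After a finite time it
remains in a ball that does not depend on $x_0$.
\end{cor}

\begin{proof}
Since $H$ is bounded, $\bar V=\sup\{V(t,x):t\ge0,\ x\in B\}$ is finite. Whenever
$V>\bar V$, the state is outside $B$, so $\dot V=LV\le-1$. It follows that
$\nu\|x(t)\|^2\le V(t,x(t))\le\max\{\bar V,\,V(0,x_0)-t\}$.
\end{proof}

\subsection{The Limit of Perfect Training}

\citet{buh} describe the limit of infinitely many training points by
\begin{equation}\label{eq:exact}
\Sigma=0,\qquad
\mu(q_c)=-\tilde H(q)\ddot q_d-\tilde C(q,\dot q_d)\dot q_d-\tilde g(q)
\qquad\text{for all }t,q .
\end{equation}
Equations \eqref{eq:V1} and \eqref{eq:z} settle this case too. We take
\eqref{eq:exact} as a hypothesis and make no claim about the convergence of the
regression. We also state explicitly that $\hat C$, like $C$, is linear in the
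velocity, which their treatment of this limit uses implicitly.

\begin{cor}\label{cor:exact}
Assume Properties~\ref{p:struct} and~\ref{p:bound}, C1--C3 and \eqref{eq:exact},
and let $C$ and $\hat C$ be linear in their second argument. Then $x=0$ is a
globally asymptotically stable equilibrium of \eqref{eq:loop}.
\end{cor}

\begin{proof}
By linearity, $b=\tilde C(q,v)\dot q_d$. Apply C3 with $\dot q=\lambda v$, divide
by $\lambda$ and let $\lambda\to\infty$. This gives $\|b\|\le\beta\|v\|$. The
first line of \eqref{eq:V1} now yields $\dot V_1\le-2\kappa\|v\|^2$. So the origin
is stable, every solution is bounded, and $v\in L^2(0,\infty)$. Along a bounded
solution, $\|\rho\|$ is at most a constant times $\|v\|$, so $\rho\in L^2$. The
equation $\dot z=-z+\rho$ gives $z\in L^2$, and hence
$e=K_p^{-1}(z-Hv)\in L^2$. Thus $V_1$ is integrable and nonincreasing, and it
tends to zero.
\end{proof}

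\section{Example and Discussion}\label{sec:ex}

\subsection{Example}

We show that a constant cross term does not in general give a drift that is
negative outside a ball. The function of \citet{buh} is
$W=V_1+\varepsilon e^\top Hv$ with $\varepsilon>0$. By \eqref{eq:loop},
\begin{equation}\label{eq:W}
LW=LV_1+\varepsilon\big(v^\top Hv+e^\top(b-K_dv-K_pe)\big)
+\varepsilon\,e^\top C^\top v .
\end{equation}
Take the horizontal two-link arm with unit lengths and unit point masses at the
ends of the links:
\[
H=\begin{bmatrix}3+2\cos q_2&1+\cos q_2\\ 1+\cos q_2&1\end{bmatrix},\qquad
C=\sin q_2\begin{bmatrix}-\dot q_2&-\dot q_1-\dot q_2\\ \dot q_1&0\end{bmatrix},
\qquad g=0 .
\]
Let the model be exact and $q_d=0$. Then C1--C3 hold for any positive definite
gains. Put $\ell=2\pi j-\pi/2$ for a positive integer $j$, and consider the state
$e=(0,\ell)$, $v=(\ell,0)$. Here $e^\top C^\top v=\ell^3$, while all other terms
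of \eqref{eq:W} are $O(\ell^2)$. So $LW\to+\infty$ as $j\to\infty$, for every
$\varepsilon>0$.

The step affected in \citet{buh} is the estimate of their term $LV_3$, where a
factor containing $\|\dot q\|$ is replaced by a constant. Their theorem itself is
correct, by Theorem~\ref{thm}.

\subsection{Discussion}

Any use of the momentum equation has to deal with the Coriolis term, which is
quadratic in $v$. The energy can absorb this term when it is multiplied by a
bounded vector. In the normalized cross terms of \citet{tomei}, \citet{wrk} and
\citet{sk}, that vector is a bounded function of $e$. Here it is the gradient
$z/V_2$. This principle is common to both methods.

The saving comes from two features of $z$. First, $V_2$ is nonnegative, so the
lower bound for $V$ is that of the energy, whatever the weight. Second, the spring
torque enters \eqref{eq:z} only through the stable term $-z$, and the bound on
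$\rho$ does not involve $e$. The inertia, Coriolis, damping and model error terms
are therefore estimated together in one line, and no product $\|e\|\|v\|$ has to
be dominated. The only weight, $\gamma$, is read off from \eqref{eq:V1} and
\eqref{eq:V2}.

\section{Conclusions}

For manipulators with rotational joints under conditions C1--C3, stochastic sample
path boundedness of GP-based computed-torque control follows from two drift
inequalities. One is for the energy, and the other is for the smoothed length of
$H\dot e+K_pe$. Their weighted sum holds on the whole state space and gives the
excursion and entrance time bounds \eqref{eq:concl}. The same computation covers
the controller that uses only the posterior mean.

\end{document}
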